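# Sharp Constants for the Value of Mechanistic Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A mechanistic model helps a sequential learner by lowering the entropy of the optimal policy. Shufaro, Benor and Mannor (2026) bound the remaining Bayesian regret through the residual entropy $H_{\rm mech}$, with unspecified constants and a gap of $\sqrt{\log K}$. We determine the worst-case Bayesian regret, including its leading constant, whenever $H_{\rm mech}=o(\log K)$. With $K$ policies, noise level $\sigma$ and a long horizon $N$, it is
$$(1+o(1))\,\sigma\sqrt{\frac{2(K-1)N\,H_{\rm mech}}{e\,\log(K/H_{\rm mech})}}.$$
For many policies and arbitrary residual entropy, our bounds agree within a factor of $1.25$. The upper bounds use a deterministic index policy. Thompson Sampling cannot attain the exact constant: its worst-case regret is at least $1.59$ times larger. We also find the exact asymptotic price of strongly trusting a recommendation that may be wrong.

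## 1 Introduction

Suppose that a calibrated model recommends one of $K$ policies before an experiment starts. Shufaro, Benor and Mannor (2026), henceforth SBM, measure what remains to be learned by the conditional entropy $H_{\rm mech}$ of the optimal policy given the recommendation. Their Theorems 1 and 2 state the worst-case bounds
$$c\sqrt{KNH_{\rm mech}/\log K}\;\le\;\mathrm{BR}^*(N)\;\le\;C\sqrt{KNH_{\rm mech}},\tag{1}$$
where the upper bound is achieved by Thompson Sampling.

The purpose of such bounds is to convert information into a number of interactions, and this conversion depends on the constants. A factor of two in regret is a factor of four in samples. Even the correct order would not tell us how many rounds a model saves, or whether Thompson Sampling makes full use of it. This paper supplies the constants.

### 1.1 Contributions

**Exact regret for informative models.** If the model leaves a vanishing fraction of the $\log K$ nats unresolved, our lower and upper bounds match to a factor $1+o(1)$, with constant $\sqrt{2/e}$. This covers both fixed and growing $K$. A finite-sample version holds for individual posteriors.

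**Explicit bounds at every entropy.** As $K\to\infty$, the leading constant always lies between $0.846$ and $1.05$. This gives numerical bounds on the sample-complexity ratio.

**Suboptimality of Thompson Sampling.** For informative models, Thompson Sampling with the correct prior exceeds the optimal worst-case regret by a factor of at least $1.59$.

**Wrong recommendations.** Lattimore (2015) asked for the exact constants in the Pareto regret frontier of stochastic bandits. We find them on the part of the frontier where one policy is strongly favored.

**Paper organization.** Section 2 defines the problem and the index policy. Section 3 gives the regret bounds, and Section 4 treats wrong recommendations. Sections 5 and 6 discuss earlier work and limitations. All proofs are in the appendices.

## 2 Setting

### 2.1 The policy bandit

The policies, or arms, are $1,\dots,K$, with $K\ge2$. Their mean rewards form a vector $\theta\in[0,1]^K$ with a unique maximizer $\pi^*$. In round $t\le N$ the learner plays $\pi_t$ and observes $\theta_{\pi_t}+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables. The learner knows $N\ge2$ and $\sigma>0$, and $\sigma$ is fixed in all limits. Logarithms are natural. The regret on $\theta$ is
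$$R(\theta)=\mathbb E_\theta\sum_{t=1}^N(\theta_{\pi^*}-\theta_{\pi_t}).$$

The vector $\theta$ and the model's recommendation $\hat\pi$ have a known joint law $P$, and $\hat\pi$ is revealed before round 1. Following SBM, we write $\mu$ for the law of $\pi^*$ and set
$$R_{\rm mech}=I(\pi^*;\hat\pi),\qquad H_{\rm mech}=H(\mu)-R_{\rm mech}=H(\pi^*\mid\hat\pi).$$
The Bayesian regret of an algorithm is its regret averaged over $P$. Its infimum over all algorithms is $\mathrm{BR}_P^*(N)$.

**Definition 1 (Worst-case Bayesian regret).** For $0<H\le\log K$,
$$V_N(K,H)=\sup\{\mathrm{BR}^*_P(N):H_{\rm mech}\le H\}.$$

This is the best guarantee that can be drawn from the residual entropy alone.

### 2.2 Residual entropy as an error rate

**Definition 2 (Equivalent error rate).** Let $\alpha\in(0,1-1/K]$ be the unique number for which the distribution $(1-\alpha,p,\dots,p)$, with $p=\alpha/(K-1)$, has entropy $H$. Set
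$$\mathcal S=\sigma\sqrt{(K-1)N\alpha}.$$

Since $0\le-(1-\alpha)\log(1-\alpha)\le\alpha$, we have
$$\alpha\log(1/p)\le H\le\alpha\log(e/p).\tag{2}$$
Our asymptotic statements concern arbitrary sequences $(K,H,N)$ such that
$$H/K\to0,\qquad Np/\log N\to\infty.\tag{3}$$
The first condition holds whenever $K\to\infty$ or $H\to0$. By (2), it is equivalent to $p\to0$, and it implies
$$\alpha=(1+o(1))\,\frac{H}{\log(K/H)}.\tag{4}$$
Moreover, $p\le1/K$ gives $\alpha\le H/\log K$. Thus $H=o(\log K)$ implies $\alpha\to0$.

### 2.3 An index policy

Fix bonuses $b_1,\dots,b_K\ge0$ and a shift $\eta\ge0$. If arm $j$ has been played $n$ times, with total reward $S_j(n)$, its index is
$$I_j(n)=\frac{S_j(n)+b_j}{n}+\eta\,\mathbf 1\{j=1\},\qquad I_j(0)=\infty.\tag{5}$$
The policy plays the arm of largest current index, breaking ties by label. We choose the labels and parameters after seeing $\hat\pi$, using only $N$, $\sigma$, $H$ and the posterior law of $\pi^*$.

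All our upper bounds also hold when each arm has i.i.d. $\sigma$-sub-Gaussian rewards. This includes Bernoulli rewards, with $\sigma=1/2$.

## 3 Asymptotic Regime

### 3.1 Lower and upper bounds

For $\alpha\in[0,1]$, define
$$L(\alpha)=\sup_{u>0}\sqrt{\frac{2u}{\alpha+(1-\alpha)e^u}}\left(1-\alpha+\alpha\,\frac{1-e^{-u}}u\right),\qquad U(\alpha)=\frac{1+e\,G(\alpha/e)}{\sqrt{2e}},$$
where
$$G(x)=\sup_{d\ge0}\left\{de^{-d}+\int_0^d\frac{x\,y\,e^{-y}}{d-y+x}\,dy\right\}.$$
Appendix B.5 shows that these functions are continuous and that
$$L(0)=U(0)=\sqrt{2/e},\qquad L(\alpha)>0.846,\qquad U(\alpha)<1.05,\qquad L(1)>0.902.\tag{6}$$

**Theorem 1 (Regret lower bound).** Under (3),
$$V_N(K,H)\ge(L(\alpha)-o(1))\,\mathcal S.$$
The bound is witnessed by laws $P$ with uniform $\mu$ and $H_{\rm mech}=H$.

**Theorem 2 (Index policy upper bound).** Under (3), uniformly over laws $P$ with $H_{\rm mech}\le H$, a suitably tuned policy (5) has Bayesian regret at most
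$$(U(\alpha)+o(1))\,\mathcal S.$$

By (6), the ratio of these bounds is eventually below $1.25$. When $\alpha\to0$ it tends to one, and (4) gives our main conclusion.

**Corollary 1 (Exact regret).** If $H=o(\log K)$ and $Np/\log N\to\infty$, then
$$V_N(K,H)=(1+o(1))\,\sigma\sqrt{\frac{2(K-1)NH}{e\log(K/H)}}.$$

**Remark 1.** The logarithm here is $\log(K/H)$, which exceeds $\log K$ by an unbounded factor when $K$ is fixed and $H\to0$. The lower bound in (1) therefore cannot hold for all algorithms with a constant uniform in $H$. Its derivation, through Shufaro et al. (2025), imposes an additional assumption on the algorithm. Theorem 1 imposes none.

Let $N(\varepsilon;H)$ be the least $N$ with $V_N(K,H)\le\varepsilon N$. The sample-complexity ratio relative to an uninformed learner is $\rho=N(\varepsilon;\log K)/N(\varepsilon;H)$.

**Corollary 2 (Sample complexity).** Let $\varepsilon\to0$ first, and then let $H/K\to0$. Then
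$$L(\alpha)^2-o(1)\le\frac{\varepsilon^2N(\varepsilon;H)}{\sigma^2(K-1)\alpha}\le U(\alpha)^2+o(1).$$
If $K\to\infty$, then eventually
$$0.73\,\frac{\log(K/H)}H\le\rho\le1.55\,\frac{\log(K/H)}H.$$

Thus, for uniform $\mu$ and $H$ of order $\log K$, the ratio $H(\mu)/H_{\rm mech}$ proposed by SBM is correct up to these two numerical factors.

**Running Example 1 (Eight dose levels).** Take $K=8$ and $\sigma=0.4$, the values in SBM's dosing illustration, with Gaussian rewards. As $H\to0$ with sufficiently long horizons, the optimal guarantee is asymptotic to $c_0\sqrt{NH/\log(1/H)}$, where $c_0=0.4\sqrt{14/e}\approx0.908$.

### 3.2 Bounds for a given posterior

Let $\nu$ be a distribution on the arms, labeled so that $\nu_1=\max_j\nu_j<1$. Let $W_N(\nu)$ be the supremum of the optimal Bayesian regret over priors with $\pi^*\sim\nu$, with no further side information. Define
$$\Sigma=\sum_{j\ge2}\sqrt{\nu_j},\qquad\omega=\sum_{j\ge2}\min\left\{\nu_j,\frac{\sqrt{\nu_j}}{\Sigma}\right\},\qquad\kappa=1+\sigma\sqrt{2\log(N+1)}.$$

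**Theorem 3 (Finite-sample bounds).** For every such $\nu$ and every $N$,
$$W_N(\nu)\le(1+6\omega^{1/4})\,\sigma\sqrt{2N/e}\;\Sigma+2K\kappa.$$
This is achieved by (5) with $b_j=\sigma\sqrt{N\nu_j/(2e)}$ for $j\ge2$ and suitable $b_1,\eta$. If $N\nu_j\ge2e\sigma^2$ whenever $\nu_j>0$, then also
$$W_N(\nu)\ge(1-3\sqrt\omega)\,\sigma\sqrt{2N/e}\;\Sigma.$$

The leading terms match when $\omega$ is small. This holds for confident posteriors, since $\omega\le1-\nu_1$. It also holds for some posteriors that are not confident, such as $\nu_j\propto j^{-\gamma}$ with $1<\gamma\le2$ and large $K$.

The constant has a simple interpretation. A bonus $b$ costs about $b$ when its arm is suboptimal. If the arm is optimal by a margin $d$, it is abandoned with probability about $e^{-2bd/\sigma^2}$, at a cost of $Nd$. The worst margin makes this expected cost $\sigma^2N/(2eb)$. Minimizing $b+\nu_j\sigma^2N/(2eb)$ gives $\sigma\sqrt{2N\nu_j/e}$.

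### 3.3 Thompson Sampling

Let $\mathrm{TS}_{\rm hyb}$ denote exact Thompson Sampling started from the law of $\theta$ given $\hat\pi$.

**Proposition 1 (Thompson Sampling lower bound).** Under the conditions of Corollary 1, there are laws $P$ with uniform $\mu$ and $H_{\rm mech}=H$ for which, eventually,
$$\mathrm{BR}_{\mathrm{TS}_{\rm hyb}}(N)\ge1.37\,\mathcal S\ge1.59\,V_N(K,H).$$

Consequently, no sharper analysis of the algorithm behind (1) can yield Corollary 1.

## 4 Misspecified priors

We now remove the prior and ask what trusting arm 1 costs when another arm is optimal. For a given algorithm, let $R_j$ be the supremum of $R(\theta)$ over all $\theta$ with $\pi^*=j$.

**Proposition 2 (Price of a wrong recommendation).** Given targets $Q_2,\dots,Q_K>0$, put
$$Q_1=\frac{\sigma^2N}{2e}\sum_{j\ge2}\frac1{Q_j}.$$
Consider any sequence with $N\to\infty$, $Q_1=o(\min_{j\ge2}Q_j)$ and $\max_{j\ge2}Q_j=o(N/\sqrt{\log N})$.

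1. A policy of the form (5) achieves $R_j\le(1+o(1))Q_j$, uniformly over $1\le j\le K$.
2. Every algorithm with $R_j\le Q_j$ for all $j\ge2$ has $R_1\ge(1-o(1))Q_1$.

**Running Example 2 (Trusting one dose).** Take $K=8$ and $\sigma=0.4$, and allow regret $Q$ whenever the recommendation is wrong, where $\sqrt N\ll Q\ll N/\sqrt{\log N}$. The best guarantee when the recommendation is right is asymptotic to $7\sigma^2N/(2eQ)\approx0.206\,N/Q$.

## 5 Related Work

**Entropy and regret.** The bounds (1) build on Russo and Van Roy (2016) and Shufaro et al. (2025). Bubeck and Liu (2013) prove the prior-free bound $O(\sqrt{KN})$ for Thompson Sampling. Liu and Li (2016) find its order of regret under confident priors with two arms and two models. Proposition 1 uses a many-armed version of their example and, like their analysis, follows the posterior odds as a martingale.

**Unequal regret guarantees.** The closest earlier result is due to Lattimore (2015), who characterizes the achievable vectors $(R_1,\dots,R_K)$ with constants $8$ and $252$ in the two directions. Averaging his upper bound against a prior already leads to the order $\sqrt N\,\Sigma$, so our contribution concerns the constants. The shift in (5) and the instances in the lower bound of Theorem 3 are adapted from his paper. Applying change of measure to the fraction of plays follows Garivier et al. (2019). The many-armed instance in Theorem 1 adds a safe arm to the classical search problem of Posner and Rumsey (1966).

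**Index policies.** Bonuses proportional to $1/n$ occur in reward-biased estimation (Liu et al., 2020). Studying an index policy through running minima goes back at least to Weber (1992). Zhou et al. (2026) analyze regularized greedy policies through score minima and boundary crossings. Our analysis shares this viewpoint. The step that makes it sharp uniformly over instances is Lemma 1, whose proof uses an exchangeability form of Hopf's maximal ergodic inequality.

## 6 Discussion

For informative models, residual entropy determines the worst-case Bayesian regret to first order. Attaining that regret requires only the posterior of the optimal arm and a fixed bonus for each arm.

**Limitations.** When $H$ is a fixed positive fraction of $\log K$, we locate the constant only within a factor of $1.25$. We do not determine it when $K$ is bounded and $H$ stays away from zero. Our policy uses the horizon, whereas Thompson Sampling does not. The bounds are worst-case, and a particular mechanistic prior may be easier. The asymptotic results do not apply to a twelve-cycle course of treatment.

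## A Analysis of the policy in Section 2

Fix $\theta$ with optimal arm $i$, and suppose $b_i>0$. Write $\Delta_j=\theta_i-\theta_j$ and
$$c=\frac{2b_i}{\sigma^2},\qquad A=\frac N{ec},\qquad B=\sum_{j\ne i}b_j,\qquad\bar B=\sum_{j\ne i}(b_j+\kappa).$$

**Proposition 3 (Regret of the index policy).**

(a) If $i=1$, then $R(\theta)\le\bar B+(N/c)e^{-c\eta}$.

(b) If $i\ne1$ or $\eta=0$, then
$$R(\theta)\le N\eta+\bar B+A+\min\left\{(e-1)A,\;2\sqrt{A\bar B}\right\}.$$

(c) If $\eta=0$, $0<\delta\le1/4$ and $\kappa\le\delta\min_jb_j$, then
$$R(\theta)\le(1+\delta)B+3\sqrt{\delta AB}+\frac Nc\left[\frac{1+\delta}{1-2\delta}\,G\!\left(\frac{cB}N\right)+\exp\left(-\frac{2\delta^3B^2}{\sigma^2N}\right)\right].$$

### A.1 Passage times

Draw the successive rewards $X_{j,1},X_{j,2},\dots$ of each arm in advance. In this appendix we add $\eta$ to every reward of arm 1, so that $I_j(n)=(S_j(n)+b_j)/n$ for all $j$. Put $\kappa_j=\max_{n\le N}(\theta_i-X_{j,n})_+$. The standard bound on sub-Gaussian maxima gives $\mathbb E\kappa_j\le\kappa$.

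For $y\ge0$ and a set $J$ of arms not containing $i$, define
$$\tau_j(y)=\inf\{n\ge1:I_j(n)<\theta_i-y\},$$
$$T_J(y)=N\wedge\sum_{j\in J}\tau_j(y),\qquad D_J=\inf\{y\ge0:T_J(y)=N\}.$$
Here $\inf\emptyset=\infty$. We omit the subscript when $J$ consists of all arms other than $i$. The functions $T_J$ are nondecreasing and right-continuous, $D$ is finite, and $T(D)=N$. Separating the last reward from the earlier ones gives
$$n(\theta_i-y)-S_j(n)\le b_j+\kappa_j\qquad\text{for }0\le n\le\tau_j(y)\wedge N.\tag{7}$$

The next lemma says that an index which later falls to a lower level cannot take long to cross a higher one. It holds whatever the mean of the arm.

**Lemma 1.** For $j\ne i$, $y\ge0$ and $\gamma>0$,
$$\mathbb E\big[\tau_j(y);\ \tau_j(y+\gamma)\le N\big]\le(b_j+\kappa)/\gamma.$$

**Proof.** Write $\tau=\tau_j(y)$, $\zeta_n=X_{j,n}-\theta_i+y+\gamma$ and $Z_n=b_j+\zeta_1+\dots+\zeta_n$. The event in the lemma is $F=\{Z_k<0\text{ for some }k\le N\}$. Partition it by the last such $k$:
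$$F_k=\{Z_k<0,\ Z_{k+1},\dots,Z_N\ge0\}.$$
For $l<\tau$ we have $Z_l\ge\gamma l\ge0$. Hence $F_k\cap\{\tau\ge n\}$ is empty when $k<n$.

When $k\ge n$, this event is invariant under permutations of $\zeta_n,\dots,\zeta_k$, and on it $Z_k-Z_{n-1}<0$. Exchangeability gives
$$\mathbb E[\zeta_n;F_k,\tau\ge n]=\frac{\mathbb E[Z_k-Z_{n-1};F_k,\tau\ge n]}{k-n+1}\le0.$$
On $F$ we have $\tau\le N$, so summing over $n$ and $k$ yields $\mathbb E[Z_\tau-b_j;F]\le0$. Finally, $Z_\tau\ge\gamma(\tau-1)+\zeta_\tau\ge\gamma\tau-\kappa_j$ on $F$. ∎

### A.2 Proof of Proposition 3

**Removing the optimal arm.** Let $Y=(\theta_i-\inf_nI_i(n))_+$. This variable is independent of the rewards of the other arms. For $y\ge0$, put $y'=y+\eta\mathbf 1\{i=1\}$. Ville's inequality for the exponential supermartingale with parameter $2y'/\sigma^2$ gives
$$\mathbb P(Y>y)\le e^{-cy'}.\tag{8}$$

Run the policy for $N$ rounds with arm $i$ removed, using the same reward sequences. Call its actions $a_t$ and its rewards $X'_t$. This auxiliary run cannot play arm $j$ more than $\tau_j(y)$ times while another arm $k$ has fewer than $\tau_k(y)$ plays. Hence $T(y)$ is the length of the initial stretch in which it plays indices at least $\theta_i-y$. During that stretch arm $j$ is played at most $\tau_j(y)$ times. The event $\{T(y)\ge t\}$ is determined by the first $t-1$ rounds.

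In the real run, the plays of arms other than $i$ form an initial segment of the auxiliary run. Each is made at an index at least $\theta_i-Y$, so there are at most $T(Y)$ of them. Gaps are nonnegative. Conditioning on $Y$ and applying optional stopping therefore gives
$$R(\theta)\le\mathbb E\sum_{t\le T(Y)}\Delta_{a_t}\le N\eta\,\mathbf 1\{i\ne1\}+\mathbb E\sum_{t\le T(Y)}(\theta_i-X'_t).$$
Since $T(Y)=T(Y\wedge D)$, we may sum (7) with $y=Y\wedge D$ to obtain
$$R(\theta)\le N\eta\,\mathbf 1\{i\ne1\}+\bar B+\mathbb E[(Y\wedge D)\,T(Y)].\tag{9}$$

**Parts (a) and (b).** The last term of (9) is at most $N\mathbb EY$. With (8), this proves (a) and the first alternative in (b).

The function $y\mapsto(y\wedge D)T(y)$ is nondecreasing. By (8), we may from now on replace $Y$ in (9) by an independent exponential variable of rate $c$.

Put $\bar B_J=\sum_{j\in J}(b_j+\kappa)$. If $D_J>y+\gamma$, then $\tau_j(y+\gamma)<N$ for every $j\in J$. Lemma 1 thus gives
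$$\mathbb E[T_J(y);y<D_J]\le N\,\mathbb P(y<D_J\le y+\gamma)+\bar B_J/\gamma.$$
Integrate against $cye^{-cy}$, which is at most $1/e$ and has integral $1/c$. The result is at most $N\gamma/e+\bar B_J/(c\gamma)$. Optimizing over $\gamma$ gives
$$\mathbb E[YT_J(Y);Y<D_J]\le2\sqrt{A\bar B_J}.\tag{10}$$
The event $Y\ge D$ contributes $N\mathbb E[De^{-cD}]\le A$ to (9). Together with (10), this completes (b).

**Part (c).** Put $\epsilon=\delta B/N$ and $s=2\epsilon^2/\sigma^2$, and define
$$m(y)=\sum_{j\ne i}\frac{b_j}{(\Delta_j-y)_++\epsilon}.$$
This function is continuous and nondecreasing, with limit $N/\delta>(1+\delta)N$. Let $d$ be the least $y\ge0$ with $m(y)\ge(1+\delta)N$. Set $u_j=(\Delta_j-d)_++\epsilon$ and $\lambda_j=s/u_j$.

Since $\lambda_j\sigma^2/2\le\epsilon$, we have $\lambda_j(\Delta_j-d)+\lambda_j^2\sigma^2/2\le s$. Therefore
$$\exp\{\lambda_j[n(\theta_i-d)-S_j(n)]-sn\}$$
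is a supermartingale. Stopping it at $\tau_j(d)$ gives $\mathbb Ee^{-s\tau_j(d)}\le e^{-\lambda_jb_j}$. By independence and Markov's inequality,
$$\mathbb P(D>d)\le e^{sN-sm(d)}\le e^{-s\delta N}.$$
The event $D>d$ thus contributes at most $(N/c)e^{-s\delta N}$ to (9), which is the exponential term in (c). If $d=0$, the complementary event contributes nothing, and we are done.

Otherwise $m(d)=(1+\delta)N$. Let $J=\{j\ne i:\Delta_j<d\}$, and let $J'$ contain the other suboptimal arms. Then $\sum_{j\in J}b_j\le\epsilon\,m(d)$, so $\bar B_J\le(1+\delta)^2\delta B$.

Put $D'=d\wedge D_J$. On $\{D\le d\}$ we have $D\le D'$, and hence
$$(Y\wedge D)T(Y)\le YT_J(Y)\mathbf 1\{Y<D_J\}+ND'\mathbf 1\{Y\ge D'\}+YT_{J'}(Y)\mathbf 1\{Y<D'\}.\tag{11}$$
By (10), the first term has expectation at most $3\sqrt{\delta AB}$.

For the remaining terms, we claim that
$$\mathbb ET_{J'}(y)\le\frac{1+\delta}{1-2\delta}\cdot\frac B{d-y+B/N}\qquad(0\le y<d).\tag{12}$$
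Let $z=d-y-\epsilon$. If $z<0$, the right side is at least $N$. If $z\ge0$, Wald's identity and (7) give
$$\mathbb E[\tau_j(y)\wedge N]\le\frac{(1+\delta)b_j}{\Delta_j-y}=\frac{(1+\delta)b_j}{u_j+z}\qquad(j\in J').$$
Jensen's inequality for the concave function $x\mapsto x/(1+zx)$, with weights $b_j/B$, yields
$$\sum_{j\ne i}\frac{b_j}{u_j+z}\le\frac B{z+B/m(d)}\le\frac B{(1-2\delta)(d-y+B/N)}.$$
This proves (12).

The variable $D'$ is at most $d$ and is independent of $Y$ and $T_{J'}$. Given $D'$, the last two terms of (11) therefore have total expectation at most
$$\frac{1+\delta}{1-2\delta}\left[ND'e^{-cD'}+\int_0^{D'}\frac{B\,cye^{-cy}}{D'-y+B/N}\,dy\right]\le\frac{1+\delta}{1-2\delta}\cdot\frac Nc\,G(cB/N).$$
Since $\bar B\le(1+\delta)B$, part (c) follows. ∎

## B Proofs for Section 3

Throughout, $n=K-1$. The proofs of Theorems 1 and 2 use Theorem 3, which is proved independently in B.3. Since $L$ and $U$ are continuous, passing to subsequences lets us assume that $\alpha$ converges.

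### B.1 Proof of Theorem 1

It suffices to construct a hard prior with $\pi^*\sim(1-\alpha,p,\dots,p)$. Given such a prior, permute the labels uniformly at random and let $\hat\pi$ be the new label of arm 1. Then $\mu$ is uniform and $H_{\rm mech}=H$. Revealing the whole permutation can only help the learner.

**The case $\alpha\to0$.** This distribution has $\Sigma=\sqrt{n\alpha}$ and $\omega=\alpha$. Since $Np\to\infty$, Theorem 3 gives the result.

**The case of a positive limit.** Now $n\to\infty$ and $N/n\to\infty$. Fix $u>0$ and set
$$s_0=\frac{N\alpha}{\alpha+(1-\alpha)e^u},\qquad\lambda=\frac u{s_0},\qquad\Delta=\sigma\sqrt{2n\lambda}.$$
Then $\lambda N=O(1)$ and $\Delta\to0$. Let $a\in(0,\Delta)$ solve $a=u(1-s_0/N)(\Delta-a)$. The prior gives mass $1-\alpha$ to $\theta^1=(a,0,\dots,0)$. For each $j\ge2$, it gives mass $p$ to the vector $\theta^j$ obtained by raising coordinate $j$ of $\theta^1$ to $\Delta$.

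Fix an algorithm and work under $\theta^1$. Let $\Lambda_j(t)$ be the likelihood ratio of $\theta^j$ to $\theta^1$ after $t$ rounds. Let $k_t$ count the plays of arms $2,\dots,K$ in those rounds, and let $M_t$ be their total reward. Then
$$\sum_{j\ge2}\log\Lambda_j(t)=\Delta M_t/\sigma^2-n\lambda k_t.$$
By the inequalities of Kolmogorov and Ville, with probability at least $1-n^{-1/2}-n^{-1}$,
$$\max_t|M_t|\le n^{1/4}\sigma\sqrt N\qquad\text{and}\qquad\max_{j,t}\Lambda_j(t)\le n^2.$$
On this event $\Delta|M_t|/\sigma^2=O(n^{3/4})$. The arithmetic–geometric mean inequality then gives, uniformly in $t\le N$ and $l\ge2$,
$$\sum_{j\ge2,\,j\ne l}\Lambda_j(t)\ge(n-1)\exp\left\{-\frac{n\lambda k_t+O(n^{3/4})+2\log n}{n-1}\right\}\ge(1-o(1))\,n\,e^{-\lambda k_t}.\tag{13}$$

By change of measure, the Bayesian regret equals
$$\mathbb E_{\theta^1}\sum_{t=1}^N\Big[(1-\alpha)a\mathbf 1\{\pi_t\ne1\}+p\big(\Delta-a\mathbf 1\{\pi_t=1\}\big)\sum_{j\ge2,\,j\ne\pi_t}\Lambda_j(t-1)\Big].$$
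In the rounds with $\pi_t\ne1$, the count $k_{t-1}$ runs through $0,\dots,k_N-1$. In the other rounds it is at most $k_N$. On the event above, (13) therefore bounds the sum from below by $(1-o(1))F(k_N)$, where
$$F(s)=(1-\alpha)as+\alpha\Delta\frac{1-e^{-\lambda s}}\lambda+\alpha(\Delta-a)(N-s)e^{-\lambda s}.$$
The function
$$e^{\lambda s}F'(s)=(1-\alpha)ae^{\lambda s}+\alpha a-\alpha\lambda(\Delta-a)(N-s)$$
is increasing, and it vanishes at $s_0$ by the choice of $a$. So $s_0$ minimizes $F$. Using $\alpha(N-s_0)e^{-u}=(1-\alpha)s_0$, we find
$$F(s_0)=\Delta s_0\left(1-\alpha+\alpha\frac{1-e^{-u}}u\right),\qquad\Delta s_0=\mathcal S\sqrt{\frac{2u}{\alpha+(1-\alpha)e^u}}.$$
All error terms are uniform over algorithms. Taking the limit and then the supremum over $u$ completes the proof. ∎

### B.2 Proof of Theorem 2

Let $\nu$ be the posterior of $\pi^*$ given $\hat\pi$, relabeled so that $\nu_1$ is largest. Then $\mathbb EH(\nu)\le H$. Put $M=\log(1/p)\to\infty$ and $v=Mp\to0$, and define
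$$\beta=\sum_{j\ge2:\,\nu_j\le v}\nu_j,\qquad\Gamma=\sum_{j\ge2:\,\nu_j>v}\sqrt{\nu_j}.$$
We have $\log(1/v)\sim\log(1/p)$. For small $v$, we also have $\sqrt x\log(1/x)\ge\sqrt v\log(1/v)$ on $[v,1/2]$. Hence (2) gives
$$\mathbb E\beta\le\frac H{\log(1/v)}=(1+o(1))\alpha,\qquad\mathbb E\Gamma\le\frac H{\sqrt v\log(1/v)}=o(\sqrt{n\alpha}).\tag{14}$$

**The case $\alpha\to0$.** Use the policy of Theorem 3 for $\nu$. If $\nu_1=1$, simply play arm 1 and set $\Sigma=\omega=0$. Cauchy–Schwarz and the definition of $\omega$ give
$$\Sigma\le\Gamma+\sqrt{n\beta},\qquad\Sigma\omega\le\Sigma\beta+\Gamma\le2\Gamma+\sqrt n\,\beta.$$
By (14) and Jensen's inequality, $\mathbb E\Sigma\le(1+o(1))\sqrt{n\alpha}$ and $\mathbb E[\Sigma\omega]=o(\sqrt{n\alpha})$. Hölder's inequality yields
$$\mathbb E[\Sigma\omega^{1/4}]\le(\mathbb E\Sigma)^{3/4}(\mathbb E[\Sigma\omega])^{1/4}=o(\sqrt{n\alpha}).$$
Finally, $\mathcal S=\sigma n\sqrt{Np}$, so $K\kappa=o(\mathcal S)$ by (3). Averaging Theorem 3 gives the bound $(\sqrt{2/e}+o(1))\mathcal S$.

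**The case of a positive limit.** The list $\mathcal L=\{1\}\cup\{j:\nu_j>v\}$ has at most $1+1/v=O(n/M)$ elements. Let $b=\sigma\sqrt{Np/(2e)}$. Take $\eta=0$, with $b_j=b\sqrt M$ on $\mathcal L$ and $b_j=b$ elsewhere. Uniformly in $\nu$ and in the optimal arm $i$, we have $B=(1+o(1))nb$ and $\kappa=o(b)$.

If $i\in\mathcal L$, then $A=nb/(\alpha\sqrt M)=o(nb)$. Proposition 3(b) gives $R(\theta)\le(1+o(1))nb$.

If $i\notin\mathcal L$, then
$$A=nb/\alpha,\qquad cB/N=(1+o(1))\alpha/e,\qquad B^2/(\sigma^2N)\to\infty.$$
Proposition 3(c), with $\delta\to0$ sufficiently slowly, gives
$$R(\theta)\le nb\left[1+\frac e\alpha G(\alpha/e)+o(1)\right].$$
This second case has probability $\mathbb E\beta\le(1+o(1))\alpha$. Since $nb=\mathcal S/\sqrt{2e}$, averaging proves the theorem. ∎

### B.3 Proof of Theorem 3

Put $q_j=\sqrt{\nu_j}/\Sigma$, $J=\{j\ge2:0<\nu_j\le q_j\}$ and $\beta=\sum_{j\in J}\nu_j$. Then
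$$\omega=\beta+\sum_{j\ge2,\,j\notin J}q_j.\tag{15}$$

**Upper bound.** Let $a=1-\nu_1$. Since $\Sigma\ge\sqrt a$ and $q_j\ge\nu_j/(\sqrt a\,\Sigma)$,
$$\omega\ge\min\{a,\sqrt a/\Sigma\}\ge a^2/\Sigma^2.$$
Set $B_0=\sum_{j\ge2}b_j=\sigma\sqrt{N/(2e)}\,\Sigma$ and $\varphi=\omega^{1/4}\le1$. Choose
$$b_1=\varphi^2B_0/a,\qquad\eta=3\varphi B_0/(aN).$$

If arm 1 is optimal, then
$$\frac Nc=\frac{eB_0a}{\varphi^2\Sigma^2}\le\frac{eB_0}{\varphi^2},\qquad c\eta=\frac{3\varphi^3\Sigma^2}{ea^2}\ge\frac3{e\varphi}.$$
Because $e^{-1/(e\varphi)}\le\varphi$, Proposition 3(a) gives $R(\theta)\le B_0+K\kappa+e\varphi B_0$.

If arm $i\ge2$ is optimal and $\nu_i>0$, then $\nu_iA=b_i=q_iB_0$ and $\bar B\le B_0+b_1+K\kappa$. Apply Proposition 3(b). For $i\notin J$, use the alternative $(e-1)A$. For $i\in J$, use $2\sqrt{A\bar B}\le\varphi A+\bar B/\varphi$. By (15), the Bayesian regret is at most
$$2B_0+K\kappa+e\varphi B_0+a(N\eta+b_1)+(e-1)\omega B_0+\varphi B_0+\frac\beta\varphi(B_0+b_1+K\kappa).$$
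Here $a(N\eta+b_1)\le4\varphi B_0$. Since $\beta\le\min\{a,\varphi^4\}$, the last term is at most $2\varphi B_0+K\kappa$. The total is at most $(2+(2e+6)\varphi)B_0+2K\kappa$, and $2e+6<12$.

**Lower bound.** We may assume $\omega<1/9$. For $j\in J$, set
$$r_j=\frac{\nu_j}{1-\beta}\le2\omega,\qquad\lambda_j=\log\frac e{r_j},\qquad d_j=\sigma\sqrt{\frac{e/r_j-\lambda_j}{2N}}.$$
The condition on $N$ ensures $0<d_j\le1/2$. Let $\theta^0$ have coordinates $1/2-d_j$ on $J$ and $1/2$ elsewhere. For $j\in J$, form $\theta^j$ by raising coordinate $j$ to $1/2+d_j$. For $j\notin J$, form $\theta^j$ by raising coordinate $j$ by a small $\zeta>0$. The prior with masses $\nu_j$ on $\theta^j$ has $\pi^*\sim\nu$.

For $j\notin J$, the laws of the history under $\theta^j$ and $\theta^0$ differ in total variation by at most $\zeta\sqrt N/(2\sigma)$. Thus $R(\theta^j)\to R(\theta^0)$ as $\zeta\to0$, uniformly over algorithms, and it suffices to bound the limiting Bayesian regret.

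For $j\in J$, let $f_j$ be the fraction of rounds spent on arm $j$. Put $w_j=\mathbb E_{\theta^0}f_j$ and $z_j=1-\mathbb E_{\theta^j}f_j$. Under $\theta^j$, every other arm has gap at least $d_j$. The limiting regret is therefore at least
$$N\sum_{j\in J}\nu_jd_j\left(\frac{w_j}{r_j}+z_j\right).\tag{16}$$
By the chain rule, the laws of the history satisfy
$$D_{\rm KL}(\mathbb P_{\theta^0}\|\mathbb P_{\theta^j})=2Nd_j^2w_j/\sigma^2=(e/r_j-\lambda_j)w_j.$$
Now use $e^{-\lambda f}\le1-f+e^{-\lambda}$ on $[0,1]$, then change of measure with Jensen's inequality, and finally $e^{-x}\ge(2-x)/e$:
$$z_j+\frac{r_j}e\ge\mathbb E_{\theta^j}e^{-\lambda_jf_j}\ge e^{-ew_j/r_j}\ge\frac2e-\frac{w_j}{r_j}.$$
Hence the contribution of $j$ to (16) is at least
$$\sigma\sqrt{\frac{2N\nu_j(1-\beta)}e}\;\Big(1-\frac{r_j}2\Big)\sqrt{1-\frac{r_j\lambda_j}e}.$$
The last two factors have product at least $1-r_j\lambda_j\ge1-2\sqrt{r_j/e}\ge1-2\sqrt\omega$. By (15), $\beta\le\omega$ and $\sum_{j\in J}\sqrt{\nu_j}\ge(1-\omega)\Sigma$. The result follows from $(1-\omega)^{3/2}(1-2\sqrt\omega)\ge1-3\sqrt\omega$. ∎

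### B.4 Proof of Proposition 1

Use the prior on $\theta^1,\dots,\theta^K$ from B.1, now with $\Delta=\sigma\sqrt{6/(Np)}\to0$ and $a=\Delta/2$. It is symmetric in arms $2,\dots,K$, so the random relabeling does not affect $\mathrm{TS}_{\rm hyb}$.

Let $\nu(t)$ be the posterior after $t$ rounds. The conditional regret of the next round is $\Delta\sum_{j\ge2}\nu_j(t)(1-\nu_j(t))$. By symmetry,
$$\mathrm{BR}_{\mathrm{TS}_{\rm hyb}}(N)=\sqrt6\,\mathcal S\cdot\frac1N\sum_{t=0}^{N-1}\mathbb E_{\theta^2}[1-\nu_2(t)].\tag{17}$$

Work under $\theta^2$. Put $O_t=\nu_1(t)/\nu_2(t)$, so that $O_0=(1-\alpha)/p$, and let $g=\Delta/\sigma$. The odds $O_t$ change only when arm 2 is played, which has probability $\nu_2(t)\le1/O_t$. They are then multiplied by $\chi=e^{gZ-g^2/2}$, where $Z$ is an independent standard normal variable. This factor has mean one and variance $v=e^{g^2}-1$.

For $x\ge0$ and $g\le1$, Taylor's theorem gives
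$$\mathbb Ee^{-x\chi}-e^{-x}\le\frac v2x^2e^{-x}+\frac{x^3}6\,\mathbb E\big[|\chi-1|^3e^{-x(1\wedge\chi)}\big]\le\frac v2x^2e^{-x}+Cg^3x,$$
with an absolute constant $C$. The last step uses $x^2e^{-x(1\wedge\chi)}\le1\vee\chi^{-2}$ and $\mathbb E[|\chi-1|^3(1\vee\chi^{-2})]=O(g^3)$. Taking $x=\lambda O_t$ and using $1+y\le e^y$, we get
$$\mathbb Ee^{-\lambda O_{t+1}}\le\mathbb Ee^{-(\lambda-v\lambda^2/2)O_t}+Cg^3\lambda.\tag{18}$$

Fix $M>0$, and set $\lambda_0=Mp$ and $\lambda_{k+1}=\lambda_k-v\lambda_k^2/2$. Since $v\lambda_0\to0$, these numbers are eventually positive and decreasing. Uniformly in $k$,
$$\frac1{\lambda_{k+1}}-\frac1{\lambda_k}=(1+o(1))\frac3{Np}.$$
Iterating (18) accumulates an error of at most $CNg^3\lambda_0=6CMg\to0$. Thus, uniformly in $t\le N$,
$$\mathbb Ee^{-\lambda_0O_t}\le e^{-\lambda_tO_0}+o(1)=\exp\left(-\frac1{1/M+3t/N}\right)+o(1).$$
Moreover,
$$1-\nu_2(t)\ge\frac{O_t}{1+O_t}\ge\frac{1-e^{-\lambda_0O_t}}{1+\lambda_0}.$$
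Substitute these bounds into (17), take the limit, and then let $M\to\infty$:
$$\liminf\frac{\mathrm{BR}_{\mathrm{TS}_{\rm hyb}}(N)}{\mathcal S}\ge\sqrt6\int_0^1\big(1-e^{-1/(3s)}\big)\,ds.$$
The integral equals $1-e^{-1/3}+\frac13E_1(\frac13)=0.5597\ldots$, where the exponential integral has the value $E_1(\frac13)=0.8288\ldots$. The right side therefore exceeds $1.37$. Since $1.37>1.59\sqrt{2/e}$, Corollary 1 finishes the proof. ∎

### B.5 The constants, and the proof of Corollary 2

**The function $L$.** The expression defining $L$ is jointly continuous. It is at most $\sqrt{2u}$ and at most $\sqrt{2ue^{-u}}+\sqrt{2/u}$, so it tends to zero uniformly in $\alpha$ as $u\to0$ or $u\to\infty$. Hence $L$ is continuous. Also $L(0)=\sup_u\sqrt{2ue^{-u}}=\sqrt{2/e}$.

Taking $u=1$ and writing $z=1-(1-1/e)\alpha$ gives
$$L(\alpha)\ge\sqrt{\frac2e}\;\frac{e-2+z}{(e-1)\sqrt z}\ge\sqrt{\frac2e}\;\frac{2\sqrt{e-2}}{e-1}>0.846.$$
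Taking $u=5/4$ gives $L(1)\ge\sqrt{8/5}\,(1-e^{-5/4})>0.902$.

**The function $U$.** Splitting the integral in $G$ at $d-y=\sqrt x$ shows that $1/e\le G(x)\le1/e+2\sqrt x$. For $x'\ge x>0$ we have $G(x)\le G(x')\le(x'/x)G(x)$. Thus $G$ and $U$ are continuous and nondecreasing, and $U(0)=\sqrt{2/e}$.

To bound $U(1)$, take $x=1/e$. Substituting $z=d+x$ gives $x+G(x)=\sup_{z\ge x}f(z)$, where
$$f(z)=ze^{-z}\left(e^x+x\int_x^z\frac{e^u}u\,du\right),\qquad f'(z)=x-(1-1/z)f(z).$$
We have $f(x)=f(\infty)=x$ and $f'(x)=1$. At any critical point, $f''=-f/z^2<0$. So $f$ has exactly one critical point $z^*$, and this is its maximizer.

The exponential series gives $\int_{1/e}^{1.692}e^u\,du/u=3.9133\ldots$. Hence $f(1.692)<0.8988$ and $f'(1.692)>0$. It follows that $z^*>1.692$ and $f(z^*)=xz^*/(z^*-1)<0.9$. Therefore $U(1)=f(z^*)\sqrt{e/2}<1.05$, which completes (6).

**Proof of Corollary 2.** For fixed $K$ and $H$, each $V_N(K,H)$ is positive, so $N(\varepsilon;H)\to\infty$ as $\varepsilon\to0$. By the definition of $N(\varepsilon;H)$, all limit points of $\varepsilon^2N(\varepsilon;H)$ lie between $\liminf_NV_N^2/N$ and $\limsup_NV_N^2/N$. Theorems 1 and 2 bound these two quantities, because (3) allows arbitrarily large $N$ for each $(K,H)$. This proves the first claim.

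The uninformed problem has error rate $1-1/K\to1$. By (6), $\alpha\rho$ therefore eventually lies between $(0.902/1.05)^2>0.73$ and $(1.05/0.846)^2<1.55$. Equation (4) gives the second claim. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 2

**Upper bound.** For $j\ge2$, set $b_j=\sigma^2N/(2eQ_j)$. Then $\sum_{j\ge2}b_j=Q_1$. The hypothesis on $\max_jQ_j$ gives $\kappa=o(\min_{j\ge2}b_j)$, so $K\kappa=o(Q_1)$. Put
$$m=\min_{j\ge2}Q_j,\qquad\varphi=(Q_1/m)^{1/4}\to0,\qquad b_1=\varphi^2m,\qquad\eta=3\varphi m/N.$$

Suppose arm 1 is optimal. Since $\sigma^2N\le2eQ_1m$, we have $N/c\le eQ_1/\varphi^2$ and $c\eta\ge3/(e\varphi)$. Proposition 3(a) gives
$$R_1\le Q_1+K\kappa+e\varphi Q_1=(1+o(1))Q_1.$$
If arm $j\ge2$ is optimal, then $A=Q_j$, $\bar B=o(m)$ and $N\eta=o(m)$. Proposition 3(b) gives $R_j\le(1+o(1))Q_j$, uniformly in $j$.

**Lower bound.** Set $\nu_j=b_j/Q_j$ for $j\ge2$, and put the remaining mass on arm 1. Then
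$$\omega\le\sum_{j\ge2}\nu_j\le Q_1/m\to0,\qquad\min_jN\nu_j\to\infty,\qquad\sigma\sqrt{2N/e}\;\Sigma=2Q_1.$$
An algorithm with $R_j\le Q_j$ for all $j\ge2$ has Bayesian regret at most $R_1+\sum_{j\ge2}\nu_jQ_j=R_1+Q_1$ under every prior with $\pi^*\sim\nu$. Theorem 3 now gives $R_1+Q_1\ge(2-o(1))Q_1$. ∎
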